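# A SHORT PROOF OF THE OPTIMAL RATE FOR AVERAGED WAVELET RECONSTRUCTIONS OF MISALIGNED SPECTRA

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives an elementary proof of a theorem of Antoniadis, Bigot, Lambert-Lacroix and Letué. A Hölder signal of order $\alpha$ is observed repeatedly, in Gaussian white noise of known variance, at $n$ grid points displaced by random amounts of mean square $O(n^{-2})$. Each record is denoised by SureShrink or by block shrinkage, using compactly supported periodized wavelets with at least $\alpha$ vanishing moments. The average of the reconstructions then has risk $O(n^{-2\alpha/(2\alpha+1)})$. The original argument reduces this to minimax theorems for thresholding. The present one uses no such theorem. A partition of unity controls all the sampling errors at once, and the threshold rules are analyzed from Gaussian tail bounds and the variance of a count. For the universal soft threshold, the same argument gives the rate with a logarithmic factor, and we show that this factor is necessary.

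*Key words:* curve estimation, wavelets, jittered design, SureShrink, block thresholding, mean integrated square error.

## 1 Introduction

Time-of-flight mass spectra are noisy, and their mass-to-charge axes vary slightly from one run to the next. To compare several spectra one first needs a template on which to align them. Antoniadis *et al.* [1] build this template by denoising every spectrum and averaging afterwards. After rescaling the axis to $[0,1]$, their model for $M$ spectra reads

$$Y_i^k=f(t_i^k)+\sigma z_i^k,\qquad t_i^k=\frac in+\delta_i^k,\qquad i=1,\dots,n,\quad k=1,\dots,M, \tag{1}$$

where $z^k\sim N(0,I_n)$ is independent of the vector of shifts $\delta^k$. We take $\sigma>0$ as known and assume that

$$t_i^k\in[0,1],\qquad \mathbb E(\delta_i^k)^2\le C_0/n^2. \tag{2}$$

The centering, variance and ordering conditions of [1] imply (2). The shifts may be dependent, and so may the spectra.

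Theorem 3.1 of [1] states that the template attains the rate which is optimal for one spectrum on the regular grid. Its proof truncates the wavelet series of $f$, splits every empirical coefficient into three parts, and estimates the part due to the design. The main term is left to the rate theorems for SureShrink and block shrinkage, which are applied at a randomly perturbed mean.

Our proof replaces the truncation and design estimates by one application of the Cauchy–Schwarz inequality. It replaces the rate theorems by a bound that is proved directly and holds for every mean vector, so that the perturbed signal need not be smooth. For block shrinkage this bound takes a few lines. For SureShrink it requires no concentration inequality, no discretization of the thresholds, and no estimate of the error probabilities of the sparsity test.

Section 2 describes the threshold rules and states the bound. Section 3 states the theorem and discusses related work. The proofs are collected in the Appendix.

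## 2 Denoising a resolution level

### 2.1 Threshold rules

Let $n=2^J\ge4$. The rules act on the vector $x\in\mathbb R^d$, $d\le n$, of the coefficients at one resolution level, scaled to have unit noise variance. We write $\eta_\lambda(x)_i=\operatorname{sign}(x_i)(|x_i|-\lambda)_+$ for soft thresholding. Three kinds of rule are named in the proof in [1].

**(U) The universal threshold** of Donoho and Johnstone [7]. This is $\eta_\lambda$ with $\lambda=\sqrt{2\log n}$.

**(S) SureShrink** [8]. Put $T=\sqrt{2\log d}$, and let $\hat\lambda$ be a measurable minimizer on $[0,T]$ of

$$U(\lambda)=\sum_{i=1}^d\min(x_i^2,\lambda^2)+2N(\lambda),\qquad N(\lambda)=\#\{i:|x_i|>\lambda\}.$$

Here $U-d$ is Stein's unbiased risk estimate [11]. The rule is $\eta_T$ if $\|x\|^2\le d+\sqrt d\,(\log_2d)^{3/2}$, and $\eta_{\hat\lambda}$ otherwise. We also allow the version that omits this sparsity test and always uses $\eta_{\hat\lambda}$.

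**(B) Block shrinkage** [3, 9]. Fix $c\ge1$ and $\kappa>1$ with $\kappa-\log\kappa\ge3$. The smallest such $\kappa$ is Cai's constant $4.505\ldots$. Take an integer $L\in[\log n-1,\,2\log n]$, put $\tau^2=\kappa L$, and cut the level into $\lceil d/L\rceil$ blocks of size at most $L$. On each block apply a measurable map $\eta$ such that

$$\|\eta(y)-y\|\le c\tau,\qquad \|\eta(y)\|\le c\,(\|y\|-\tau)_+. \tag{3}$$

Block soft thresholding satisfies (3) with $c=1$. The James–Stein rule $(1-\tau^2/\|y\|^2)_+\,y$ of [3] satisfies it with $c=2$. Block hard thresholding at $a\tau$, $a>1$, satisfies it with $c=\max\{a,a/(a-1)\}$.

### 2.2 A risk bound for arbitrary means

Set $w=1$ for rules (S) and (B), and $w=\log n$ for rule (U).

**Lemma 2.1** *Let $\mu\in\mathbb R^d$, $d\le n$, $\xi\sim N(0,I_d)$ and $A=\sum_i\min(\mu_i^2,2\log n)$. Each of the rules (U), (S), (B) satisfies*

$$\mathbb E\|\eta(\mu+\xi)-\mu\|^2\le C\min(wd,A)+C\log^3n,$$

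*where $C$ depends at most on $c$ and $\kappa$.*

For (U) and (B), this is a weak form of the oracle inequalities of [7] and [3]. Giving up their sharp constants is what makes a pointwise proof possible.

For (S), the analysis in [8] controls the risk estimate uniformly in $\lambda$, with an error of order $\sqrt d$ up to logarithms, and treats sparse levels separately through the test. We compare $\eta_{\hat\lambda}$ with $\eta_T$ instead. This gives the remainder $\log^3n$ with or without the test, a bound we have not found in the literature. Starting from the inequality that defines a minimizer is a standard device. For its use with Stein's estimate over finite families of estimators, see [2] and [5].

## 3 The average of the denoised spectra

Let $W$ be the orthogonal discrete wavelet transform associated with a compactly supported scaling function $\phi$ and wavelet $\psi$, periodized on $[0,1]$, with a fixed coarsest level $j_0<J$. Let $\eta$ keep the scaling coefficients and apply a threshold rule at each detail level. As in [1], a vector $v\in\mathbb R^n$ is identified with the function $n^{-1/2}\sum_{i=1}^nv_i\phi_{J,i}$, and the estimator is

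$$\hat f=\frac1M\sum_{k=1}^M\hat f_k,\qquad \hat f_k=\sigma W^{-1}\eta(W\mathbf Y^k/\sigma).$$

With $q=\lceil\alpha\rceil-1$, the Hölder ball $\Lambda^\alpha(R)$ consists of the functions on $[0,1]$ such that

$$|f(t)-f(t')|\le R|t-t'|^{\min(\alpha,1)},\qquad |f^{(q)}(t)-f^{(q)}(t')|\le R|t-t'|^{\alpha-q}.$$

These functions need not be periodic. From now on, $C$ denotes constants that do not depend on $n$, $M$, $f$, or the law of the shifts subject to (2).

**Theorem 3.1** *Assume (1) and (2). Let $\psi$ have $r$ vanishing moments, let $0<\alpha\le r$, and let $M\ge1$.*

*(i) For rules (S) and (B),*

$$\sup_{f\in\Lambda^\alpha(R)}\mathbb E\|\hat f-f\|_2^2\le Cn^{-2\alpha/(2\alpha+1)}.$$

*(ii) For rule (U), the same supremum is at most $C(\log n/n)^{2\alpha/(2\alpha+1)}$.*

*(iii) The bound in (i) also holds for soft thresholding at any nonrandom thresholds that achieve it for a single spectrum without shifts.*

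Part (i) is the theorem of [1]. That paper mentions the universal threshold as an example, but its proof sets this choice aside and assumes a rule with no logarithmic loss. The next result shows that this reading is forced.

**Proposition 3.2** *In the setting of Theorem 3.1, use rule (U) and let all shifts be zero. There is $c_1>0$ such that, for all large $n$ and all $M$,*

$$\sup_{f\in\Lambda^\alpha(R)}\mathbb E\|\hat f-f\|_2^2\ge c_1(\log n/n)^{2\alpha/(2\alpha+1)}.$$

This loss for the universal threshold is well known (see [3, 9]). We include a proof to show that averaging does not remove it.

Apart from [1], the closest work on the design side is that of Cai and Brown [4], who also compare $f$ with a sum of scaling functions weighted by its samples. Chicken [6] studies block thresholding for nonequispaced samples. Porto *et al.* [10] obtain nearly optimal rates for jittered designs with correlated errors.

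**Remark 3.3** *The last display of the proof in [1] contains a factor $1/M$ that is absent from the statement of the theorem. Such a factor cannot hold uniformly in $M$. Without shifts, two members of $\Lambda^\alpha(R)$ that agree on the grid cannot be distinguished, however many spectra are recorded.*

## Mathematical appendix

### A.1 Wavelet notation

We use only the basic structure of a multiresolution analysis. The periodized functions $\phi_{j_0,\ell}$ and $\psi_{j,\ell}$, $j\ge j_0$, are orthonormal. So are the $\phi_{J,i}$, with $i$ taken modulo $n$. The matrix $W$ maps the coordinates of a function in the system $(\phi_{J,i})_i$ to its wavelet coefficients. The integer translates of $\phi$ sum to one, so that

$$n^{-1/2}\sum_{i=1}^n\phi_{J,i}=1\quad\text{a.e.} \tag{4}$$

Choose an integer $s$ such that $\phi$ and $\psi$ vanish outside $[-s,s]$. Call $(j,\ell)$ *interior* if $2^{-j}[\ell-s,\ell+s]\subset[0,1]$. At each level, at most $2s$ indices are not interior. At almost every point, at most $2s$ terms of (4) are nonzero.

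### A.2 Proofs

**Proof of Theorem 3.1.**

By convexity of $\|\cdot\|_2^2$ it suffices to treat one spectrum, so we take $M=1$ and drop $k$. Let $g=n^{-1/2}\sum_if(t_i)\phi_{J,i}$. By (4) and the Cauchy–Schwarz inequality,

$$\begin{aligned}
\mathbb E\|g-f\|_2^2&\le\frac{2s}n\sum_{i=1}^n\int_0^1\mathbb E\big(f(t_i)-f(t)\big)^2\phi_{J,i}(t)^2\,dt\\
&\le C\big(n^{-2\min(\alpha,1)}+n^{-1}\big)\le Cn^{-2\alpha/(2\alpha+1)}.
\end{aligned} \tag{5}$$

Indeed, for interior $(J,i)$ we have $|t_i-t|\le|\delta_i|+s/n$ on the support of $\phi_{J,i}$, so (2) and Jensen's inequality apply. Each of the other integrals is at most $R^2$.

Put $m=(n/w)^{1/(2\alpha+1)}$, so that $nm^{-2\alpha}=wm$. Let $F$ be the set of interior $(j,\ell)$ with $j_0\le j<J$ and $2^j>m$. For these indices $\psi_{j,\ell}$ is orthogonal to the Taylor polynomial of $f$ of degree $q<r$ at $\ell2^{-j}$. Hence $|\langle f,\psi_{j,\ell}\rangle|\le C2^{-j(\alpha+1/2)}$, and $\sum_F\langle f,\psi_{j,\ell}\rangle^2\le Cm^{-2\alpha}$.

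Given the shifts, $W\mathbf Y/\sigma$ has law $N(\mu,I_n)$, where $\mu$ is the vector of wavelet coefficients of $\sqrt n\,g/\sigma$. Bessel's inequality and (5) give

$$\mathbb E\sum_F\mu_{j,\ell}^2\le\frac{2n}{\sigma^2}\Big(\mathbb E\|g-f\|_2^2+\sum_F\langle f,\psi_{j,\ell}\rangle^2\Big)\le Cwm.$$

Now apply Lemma 2.1 conditionally on the shifts, using the bound $wd$ at the levels with $2^j\le m$ and the bound $A$ at the others. The indices that are not interior add at most $4s\log n$ to $A$ at each level. Thus

$$\frac n{\sigma^2}\,\mathbb E\|\hat f-g\|_2^2\le2^{j_0}+Cw\sum_{2^j\le m}2^j+C\,\mathbb E\sum_F\mu_{j,\ell}^2+C\log^4n\le Cwm.$$

Since $wm/n=(w/n)^{2\alpha/(2\alpha+1)}$, this and (5) prove (i) and (ii).

For (iii), let $\hat f^0$ be computed from the same noise with no shifts. Soft thresholding at nonrandom thresholds is 1-Lipschitz and $W$ is orthogonal. Therefore

$$\mathbb E\|\hat f-\hat f^0\|_2^2\le\frac1n\sum_i\mathbb E\big(f(t_i)-f(i/n)\big)^2\le Cn^{-2\min(\alpha,1)},$$

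and the triangle inequality concludes the proof. ∎

**Proof of Lemma 2.1.**

Write $x=\mu+\xi$. For $u\ge0$ let $p(u)=\mathbb P(|\xi_1|>u)$, and recall that $p(u)\le e^{-u^2/2}$.

*Rules (U) and (B).* Suppose that (3) holds on a block $B$ for some $\tau\ge0$. Its two inequalities bound $\|\eta(x_B)-\mu_B\|$ by $c\tau+\|\xi_B\|$ and by $(1+c)\|\mu_B\|+c(\|\xi_B\|-\tau)_+$, respectively. Taking the smaller bound and squaring gives

$$\|\eta(x_B)-\mu_B\|^2\le C\min(\|\mu_B\|^2,\tau^2)+C(\|\xi_B\|^2-\tau^2)_+. \tag{6}$$

Soft thresholding satisfies (3) on blocks of size one, and $\mathbb E(\xi_1^2-\tau^2)_+=\int_\tau^\infty2u\,p(u)\,du\le2e^{-\tau^2/2}$. Hence

$$\mathbb E\|\eta_\tau(x)-\mu\|^2\le C(A+1)\qquad\text{if }\ 2\log d\le\tau^2\le2\log n. \tag{7}$$

As $A\le2d\log n$, this settles (U).

For (B), the first terms in (6) sum to at most $C\min(d+L,A)$. For the second terms, use $y_+\le e^{ay}/a$ with $a=(1-1/\kappa)/2$, together with $\mathbb Ee^{a\xi_1^2}=\sqrt\kappa$. This gives

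$$\mathbb E(\|\xi_B\|^2-\kappa L)_+\le a^{-1}e^{-L(\kappa-1-\log\kappa)/2}\le a^{-1}e^{-L}\le C/n.$$

There are at most $n$ blocks, so (B) is settled too.

*Rule (S).* When $\hat\lambda$ is used, $\|\eta(x)-x\|^2\le U(\hat\lambda)\le U(0)\le2d$. When the test selects $T$, $\|\eta(x)-x\|^2\le\|x\|^2\le Cd$. So the risk is at most $Cd$.

The rule always returns $\eta_T(x)$ or $\eta_{\hat\lambda}(x)$. By (7), it therefore remains to show that $D=\|\eta_{\hat\lambda}(x)-\eta_T(x)\|^2$ satisfies $\mathbb ED\le C(A+\log^3n)$. We have

$$D=2\int_{\hat\lambda}^T(u-\hat\lambda)N(u)\,du,\qquad U(\lambda)=2\int_0^\lambda uN(u)\,du+2N(\lambda).$$

Adding $U(T)-U(\hat\lambda)\ge0$ to $D/2$ yields

$$\frac D2\le\int_{\hat\lambda}^T(3u-\hat\lambda)N(u)\,du-2N(\hat\lambda)+2N(T). \tag{8}$$

We first show that the negative term outweighs the integral when $N$ is replaced by $d\,p$, and then bound the cost of this replacement. Put $K=T+1$, $\gamma=1/(36K^2)$ and $h=\gamma/K$, and let $0\le\lambda\le T$.

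*The Gaussian tail.* The function $p$ is convex and satisfies the Mills ratio bound $-p'(u)\le(1+u)p(u)$. (To check it, note that $p+p'/(1+u)$ has derivative $up'/(1+u)^2\le0$ and vanishes at infinity.) Hence $p(\lambda+v)\ge(1-Kv)p(\lambda)$ for $v\ge0$, and

$$\int_\lambda^\infty(u-\lambda)p(u)\,du\ge p(\lambda)\int_0^{1/K}v(1-Kv)\,dv=6\gamma\,p(\lambda).$$

Integration by parts gives $\int_\lambda^\infty(2u-\lambda)p(u)\,du=\mathbb E\big[|\xi_1|(|\xi_1|-\lambda)_+\big]=p(\lambda)$. Since $3u-\lambda=2(2u-\lambda)-(u-\lambda)$, we obtain

$$\begin{aligned}
(1+\gamma)\int_\lambda^\infty(3u-\lambda)p(u)\,du&\le(1+\gamma)(2-6\gamma)p(\lambda)\\
&\le2(1-\gamma)^2p(\lambda)\le2(1-\gamma)p(\lambda+h).
\end{aligned} \tag{9}$$

*The mean of $N$.* Write $\nu(u)=\mathbb EN(u)=d\,p(u)+\rho(u)$. The function $a\mapsto\mathbb P(|a+\xi_1|>u)$ is even, is nondecreasing in $|a|$, and has second derivative at most $1$. Moreover,

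$$\int_0^\infty2u\,\{\mathbb P(|x_i|>u)-p(u)\}\,du=\mathbb Ex_i^2-1=\mu_i^2.$$

It follows that

$$0\le\rho(u)\le\sum_i\min(\mu_i^2,1)\le A,\qquad\int_0^T2u\rho(u)\,du\le\sum_i\min(\mu_i^2,T^2)\le A. \tag{10}$$

*The fluctuations of $N$.* By the inequality of arithmetic and geometric means, $|N-\nu|\le\gamma\nu+\Delta$, where $\Delta=(N-\nu)^2/(4\gamma\nu)$. Since $N(u)$ is a sum of independent indicators, $\operatorname{var}N(u)\le\nu(u)$. So $Z=\int_0^K\Delta(u)\,du$ satisfies $\mathbb EZ\le K/(4\gamma)=9K^3$. By (10) and the monotonicity of $N$ and $p$, the following inequalities hold for all $\lambda\in[0,T]$ simultaneously:

$$\int_\lambda^T(3u-\lambda)N(u)\,du\le(1+\gamma)\,d\int_\lambda^\infty(3u-\lambda)p(u)\,du+3A+3KZ,$$

$$N(\lambda)\ge\frac1h\int_\lambda^{\lambda+h}N(u)\,du\ge(1-\gamma)\,d\,p(\lambda+h)-\frac Zh.$$

Insert them in (8) with $\lambda=\hat\lambda$. By (9), the terms containing $p$ have a nonpositive sum, so

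$$D/2\le3A+(3K+2/h)Z+2N(T).$$

Finally, $\mathbb EN(T)\le d\,p(T)+A\le1+A$ and $1/h=36K^3$. Hence $\mathbb ED\le10A+CK^6\le10A+C\log^3n$. ∎

**Proof of Proposition 3.2.**

The periodization of $\psi$ is nonzero, so there is a smooth 1-periodic function $G$ with $\int_{\mathbb R}G\psi=1$. Let $m=(n/\log n)^{1/(2\alpha+1)}$ and choose $j$ with $m\le2^j<2m$. For large $n$ we have $j_0\le j<J$.

For a small fixed $a>0$, the function $f(t)=a2^{-j\alpha}G(2^jt)$ belongs to $\Lambda^\alpha(R)$. All the level-$j$ coefficients of $\sqrt nf/\sigma$ equal

$$b=a\sigma^{-1}\sqrt n\,2^{-j(\alpha+1/2)}\asymp\sqrt{\log n}.$$

Decreasing $a$ if necessary, we have $b\le\lambda=\sqrt{2\log n}$. With $\mu$ as in the proof of Theorem 3.1,

$$\mathbb E\,\eta_\lambda(\mu_{j,\ell}+\xi_1)\le\mathbb E(\mu_{j,\ell}-b+\xi_1)_+\le|\mu_{j,\ell}-b|+1.$$

By (5), $\sum_\ell(\mu_{j,\ell}-b)^2\le Cn^{1/(2\alpha+1)}=o(2^jb^2)$. All the $\hat f_k$ have the same expectation. Keeping only level $j$ of the bias, we get for large $n$ and every $M$

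$$\frac{\sqrt n}\sigma\,\|\mathbb E\hat f-f\|_2\ge2^{j/2}(b-1)-\Big(\sum_\ell(\mu_{j,\ell}-b)^2\Big)^{1/2}\ge\frac12\,2^{j/2}b.$$

The risk is at least the squared bias, and $2^jb^2/n\asymp(\log n/n)^{2\alpha/(2\alpha+1)}$. ∎
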